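\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\title{A Polynomial-Time Approximation Scheme for the Covering Path Problem\\ with Fixed Radius and Cost Rates on Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the covering path problem on networks that are planar, or exclude any fixed minor, and have arbitrary edge lengths. For fixed $\eps>0$ we compute in polynomial time a list of covering paths with the following guarantee: if some covering path with coverage radius $k$ has length $L$ and $T$ stops, then a listed path has length at most $(1+\eps)L+\eps kT$ and at most $(1+\eps)T$ stops. The radius is not enlarged. Minimizing $\alpha L+\beta T$ on these networks therefore has a polynomial-time approximation scheme whenever $\alpha k/\beta$ is bounded, and in particular for all fixed $\alpha,\beta,k>0$.
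\end{abstract}

\section{Introduction}\label{sec:intro}
The covering path problem (CPP) asks where a vehicle should stop, and in what order, when every customer must be within walking distance of a stop. It originates in \cite{current81,current89}. With school bus routing in mind, \cite{zcs} studies the trade-off between path length and stop count on a rectangular grid. \cite{zsc} treats any union of integral unit squares and bounds the cost through area and perimeter. This gives the ratio $2+\eps$, or $1+\eps$ for a convex grid, when the area is much larger than the perimeter times the radius. Both papers rely on a regular tessellation of the plane, which has no counterpart on irregular streets or for scattered customers. We show that, for the same cost function with fixed parameters, the ratio $1+\eps$ can be attained in polynomial time on every planar street network.

\begin{definition}[Network]
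A network is a connected undirected graph $G=(V,E)$ with positive rational edge lengths. We write $n=|V|$ and let $d$ be the shortest-path distance. The network is $K_h$-minor-free if no subgraph can be contracted to the complete graph $K_h$.
\end{definition}

Planar networks are $K_5$-minor-free. Networks with a bounded number of overpasses also exclude a fixed minor.

\begin{definition}[CPP]
We are given a network, a nonempty set $\mathcal R\subseteq V$ of demands, a set $C\subseteq V$ of candidates, a coverage radius $k>0$, and a radius $k_x\in[0,k]$ for each demand $x$. A candidate $s$ covers $x$ if $d(x,s)\le k_x$, and we assume that each demand is covered by some candidate. A covering path is a sequence $S_1\to\cdots\to S_T$ of distinct candidates, called stops, that together cover $\mathcal R$. Its stop count is $T$ and its length is $L=\sum_{i<T}d(S_i,S_{i+1})$.
\end{definition}

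One may also prescribe an origin $o$ and a destination $o'$, such as a depot and a school. The length then includes $d(o,S_1)+d(S_T,o')$, and $o=o'$ gives the covering tour problem. The next two theorems hold with or without prescribed ends.

\begin{theorem}\label{thm:main}
Fix $h$ and $\eps>0$. Given a CPP instance on a $K_h$-minor-free network, one can compute in polynomial time a list of covering paths with the following property. For every covering path with length $L$ and stop count $T$, some listed path has length $L'$ and stop count $T'$ satisfying
\[
L'\le(1+\eps)L+\eps kT,\qquad T'\le(1+\eps)T.
\]
\end{theorem}

The radius $k$ is part of the input in Theorem \ref{thm:main}. The additive term is a drive of $\eps k$ per stop, and it can be absorbed in each of the following situations.

\begin{theorem}\label{thm:ptas}
Fix $h$, $\Lambda>0$ and $\eps\in(0,1)$. On $K_h$-minor-free networks the following can be computed in polynomial time.
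\begin{enumerate}[(i)]
\item A $(1+\eps)$-approximation for the cost $\alpha L+\beta T$, where $\alpha,\beta\ge0$, if $\alpha k\le\Lambda\beta$. In particular, there is a polynomial-time approximation scheme (PTAS) for all fixed $\alpha,\beta,k>0$.
\item A $(1+\eps)$-approximation for any $\alpha,\beta\ge0$, if some optimal path has $L/T\ge k/\Lambda$.
\item A list of paths that are covering for the enlarged radii $k_x+\eps k$ and satisfy the guarantee of Theorem \ref{thm:main}, relative to the original instance, without the term $\eps kT$.
\end{enumerate}
\end{theorem}

Fixing $k$ does not bound the number of streets or stops within walking distance, because edges may be arbitrarily short. For fixed $\alpha,\beta,k$ the problem still contains both the subset traveling salesman problem (TSP) and the problem of covering a network by the fewest balls.

These two problems are well understood separately. Subset TSP has a PTAS on planar networks \cite{klein06} and on minor-free networks \cite{le,cfkl}. For unweighted geometric covering, \cite{mr} obtains a PTAS by local search, a method found independently in \cite{chp} and applied to facility location on minor-free networks in \cite{ckm}. For covering a planar network by weighted balls, \cite{plw} gives a quasi-polynomial scheme, \cite{fks} gives a PTAS that enlarges the radius, and \cite{bc} gives a constant factor in polynomial time at the exact radius.

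Less is known about the joint problem. Choosing the stops first and routing them afterwards gives an additive error of about $4kT$, since each useful stop is within $2k$ of an optimal one. \cite{fms} points out that combining two schemes in this way does not give a PTAS, and develops approximations for covering polyominoes with travel cost. \cite{bdhm} gives a PTAS for planar group Steiner tree when each group lies on its own face, which does not allow general overlapping walking ranges. We know of no earlier PTAS for the CPP on planar networks, even for fixed $\alpha,\beta,k$.

The obstacle is that the two standard methods apply under opposite conditions. The dynamic program for routing \cite{klein08} can remember only a few stops at a time. Local search handles any number of stops, but a local exchange can destroy the connectivity and parity of the route, and repairing them may be expensive. We show that every instance splits, at small cost, into one part for each method. Where many stops are needed within a bounded distance, we can afford to open \emph{hubs}, at which any exchange can be repaired. Elsewhere, stops are sparse enough for a dynamic program. A separation of dense from sparse parts is used for the TSP in doubling metrics in \cite{bgk}. Our networks need not be doubling, and we measure density by covering numbers.

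Section \ref{sec:dense} treats demand near hubs, and Section \ref{sec:sparse} treats sparse demand. Section \ref{sec:general} combines them, returns to the grids of \cite{zsc}, and gives two hardness results.

\paragraph{Conventions.}
From here through Section \ref{subsec:split}, all radii are at most $1$, the ends $o,o'$ are prescribed, and $m\le n$ is a positive integer. We fix $h\ge4$ and assume that $1/\eps$ is an integer that is large in terms of $h$. The notation $O(\cdot)$ hides factors depending only on $h$, whereas a \emph{constant} may also depend on $\eps$ and on earlier constants. A solution with values $(L',T')$ \emph{matches} one with values $(L,T)$ if
\[
L'\le L+O(\eps m)\quad\text{and}\quad T'\le T+O(\eps m).
\]
We regard edges as segments and write $B(v,\rho)$ for a closed ball. A \emph{covering walk} is a walk from $o$ to $o'$ together with a set of stops on it that covers the demands. Listing its stops in order gives a covering path that is no longer. A \emph{route} is a connected multigraph that contains $o$ and $o'$ and whose set of odd-degree nodes is $\{o\}\triangle\{o'\}$. If its nodes are points of $G$ and each edge is at least as long as the distance between its ends, an Euler trail turns it into a walk that is no longer. Deleting two of three parallel edges from a route leaves a route.

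\section{Approximation for Demand Near Hubs}\label{sec:dense}
We use two known results.

\begin{theorem}[Division \cite{ast,fred}; see also \cite{ckm}]\label{thm:division}
A simple $K_h$-minor-free graph with $q$ vertices has $O(q)$ edges. For every $r$ that is large enough in terms of $h$, its vertices can be partitioned into a set $Z$ and nonempty sets $V_1,\dots,V_t$ such that the set $Z_i$ of neighbors of $V_i$ outside $V_i$ lies in $Z$, and
\[
|V_i|+|Z_i|\le r,\qquad |Z|+\sum_i|Z_i|=O(q/\sqrt r).
\]
\end{theorem}

\begin{theorem}[Subset TSP \cite{le,cfkl}]\label{thm:tsp}
On networks excluding a fixed minor, there is a PTAS for finding a shortest closed walk through a given set of vertices.
\end{theorem}

Let $D\ge2$ be a constant. Let $Q\subseteq V$ be a nonempty set of hubs such that every demand is within distance $D-1$ of $Q$. In this section, travel between hubs is free.

\begin{definition}[Trip System]
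A trip system is a connected loopless multigraph on a set of stops covering the demands and one extra node $*$, in which every stop has degree two. An edge $ab$ between stops has length $d(a,b)$, and an edge $a*$ has length $d(a,Q)$. We write $L(X)$ and $T(X)$ for the length and stop count of a trip system $X$.
\end{definition}

A trip system is thus a collection of trips that start and end at hubs. Skipping a stop does not increase its length, so we discard the candidates that cover no demand. All remaining candidates are within $D$ of $Q$. An edge $ab$ longer than $2D$ can be replaced by $a*$ and $b*$ at no loss. We call a system \emph{reduced} if it has no such edge.

\begin{theorem}\label{thm:dense}
There are a constant $m_0$ and a polynomial-time algorithm that, for $m\ge m_0$, lists reduced trip systems so that every trip system with $L,T\le2m$ is matched by a listed one.
\end{theorem}

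We may assume that there is a demand. For each pair of integers $0\le L_0,T_0\le2m$ we run a local search with the potential
\[
\Psi(X)=(L(X)-L_0)_+^2+(T(X)-T_0)_+^2,
\]
where $z_+=\max(z,0)$. We start with every candidate on its own trip and repeat two steps. The constant $r$ is chosen below.
\begin{enumerate}[1.]
\item Compute a trip system on the current stops whose length is within a factor $1+\eps$ of the shortest. Keep it if it is shorter than the current system. Then reduce the system.
\item If some trip system differs from the current one in at most $6r$ edges and lowers $\Psi$ by at least $1$, move to it. Otherwise halt.
\end{enumerate}
Step 1 applies Theorem \ref{thm:tsp} to the network in which $Q$ is identified to a single vertex, which is $K_{h+1}$-minor-free. Step 2 examines $n^{O(r)}$ systems. The potential starts at $O(n^2D^2)$ and never increases, so the running time is polynomial.

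Let $Y$ be the system to be matched, which we may take to be reduced. Let $X$ be the output for $L_0=\lceil L(Y)\rceil$ and $T_0=T(Y)$. Put
\[
\lambda=(L(X)-L_0)_+,\qquad \mu=(T(X)-T_0)_+,\qquad \Gamma=8m+\lambda+\mu.
\]
Then $L(X)+T(X)+L(Y)+T(Y)\le\Gamma$. Our goal is to show that $\lambda+\mu=O(\eps m)$. In \ref{subsec:dense-stop} we build one minor of $G$ that records both the coverage and the travel of $X$ and $Y$, and divide it into small pieces. In \ref{subsec:dense-path} we replace $X$ by $Y$ on a single piece.

\subsection{Stop Selection}\label{subsec:dense-stop}
Fix a spanning shortest-path forest of $G$ rooted at the stops of $X$ and $Y$, so that the root of each vertex is a nearest such stop. The following is the network form of the exchange property in \cite{mr}.

\begin{proposition}\label{prop:pair}
Every demand $x$ is covered by a stop $a$ of $X$ and a stop $b$ of $Y$ such that either $a=b$, or there is an edge $yz$ of $G$ whose ends have roots $a$ and $b$, with $d(y,a)\le1$ and $d(z,b)\le1$.
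\end{proposition}

\begin{proof}
Take shortest paths from $x$ to a covering stop of $X$ and to a covering stop of $Y$. If $y$ lies on one of them and has root $s$, then $d(x,y)+d(y,s)\le k_x$. Hence $s$ covers $x$ and $d(y,s)\le1$. The two paths form a walk from a stop of $X$ to a stop of $Y$. Either some root along this walk is a stop of both systems, or two consecutive vertices have roots in different systems.
\end{proof}

For each pair $a\ne b$ that occurs in Proposition \ref{prop:pair}, fix one such edge $yz$. This edge and the forest paths from $y$ and $z$ to their roots form the \emph{witness path} of the pair. Contracting the trees of the forest shows that there are $O(\Gamma)$ pairs. Let $F_0$ be the subforest formed by all roots and the forest parts of the witness paths. Its length is $O(\Gamma)$. We also draw each edge of $X$ and $Y$ as a shortest path in $G$, where an edge $a*$ ends at a nearest hub.

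We now choose disjoint connected sets called \emph{seeds}. For $\theta\in[0,\eps)$, delete the edges of $F_0$ whose ends have depths in different intervals $[\theta+j\eps,\theta+(j+1)\eps)$, $j\in\mathbb Z$, where depth means distance to the root. Averaging over $\theta$ gives a choice that deletes $O(\Gamma/\eps)$ edges. Each remaining component is a seed. Its \emph{anchor} is its vertex of least depth, and its \emph{owner} is the root of its tree in $F_0$.

Next, follow each drawn path from a stop at one of its ends. Whenever a vertex is farther than $\eps$ from all existing seeds, make it a new seed, with itself as anchor and with no owner. This adds at most $\Gamma/\eps$ seeds.

Finally, assign every vertex to a nearest seed along a shortest-path forest. This partitions $V$ into $O(\Gamma/\eps)$ connected \emph{parts}, each inheriting the anchor and owner of its seed. They have three properties:
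\begin{enumerate}[(a)]
\item Each part contains at most one vertex that is a stop.
\item Each vertex of a drawn path is within $2\eps$ of the anchor of its part.
\item Each anchor is within $2D$ of $Q$.
\end{enumerate}
Property (c) holds because both systems are reduced, so that every anchor is within $D$ of a stop.

Contract the parts and apply Theorem \ref{thm:division}. We fix the constant $r$ large enough that
\begin{equation}\label{eq:boundary}
|Z|+\sum_i|Z_i|\le\eps\Gamma/D.
\end{equation}
The number of pieces $V_i$ is $t=O(\Gamma/\eps)$. Let $X_i$ and $Y_i$ be the sets of stops of $X$ and $Y$ that lie in the parts of $V_i$. By (a), each has at most $|V_i|$ members.

\begin{proposition}\label{prop:swapcover}
Remove $X_i$ from the stops of $X$, and then add $Y_i$ and the owners of the parts in $Z_i$. The resulting set covers every demand.
\end{proposition}

\begin{proof}
Let $a,b$ be the pair of a demand. If $a\notin X_i$, then $a$ remains. Suppose that $a\in X_i$. If $a=b$, or if the witness path stays in $V_i$, then $b\in Y_i$. Otherwise the witness path meets a part in $Z_i$. Every vertex of that path lies in a seed owned by $a$ or $b$, so one of them is added.
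\end{proof}

\subsection{Path Generation}\label{subsec:dense-path}
Follow a drawn edge of $X$ from an end in $X_i$. If it stays in $V_i$, call it an \emph{inner edge} of piece $i$. Otherwise its initial portion, up to the first vertex in a part of $Z_i$, is a \emph{stub} of piece $i$. Let $\ell_i(X)$ be the total length of the inner edges and stubs of piece $i$, and define $\ell_i(Y)$ in the same way. Stubs from opposite ends of an edge do not overlap, so $\sum_i\ell_i(Y)\le L(Y)$. Set
\[
\delta_i=\ell_i(Y)-\ell_i(X)+4\eps(|X_i|+|Y_i|)+6D|Z_i|,\qquad
\tau_i=|Y_i|-|X_i|+|Z_i|.
\]
Both have absolute value $O(rD)$.

\begin{proposition}\label{prop:swap}
For each $i$ there is a trip system that differs from $X$ in at most $6r$ edges, has length at most $L(X)+\delta_i$, and has at most $T(X)+\tau_i$ stops.
\end{proposition}

\begin{proof}
We build a multigraph in which nodes at the same location are kept distinct. From $X$, remove $X_i$ with its inner edges and stubs. Add $Y_i$ with its inner edges and stubs. Each removed or added stub leaves one loose end in a part of $Z_i$. Extend that end to the anchor of the part. By (b), these extensions have total length at most $4\eps(|X_i|+|Y_i|)$.

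Join each anchor of $Z_i$ to $*$ by one edge if its degree is odd and by two edges otherwise. Give each owner of a part in $Z_i$ its own trip. By (c), these additions have length at most $6D|Z_i|$.

All nodes other than $*$ now have even degree, and hence so does $*$. Following $X$ or $Y$ from any of their stops that is present leads to an anchor or to $*$, so the multigraph is connected. Take an Euler circuit. Skip the anchors and any repeated copies of a stop, keeping the surviving stops of $X$, and drop loops at $*$. By Proposition \ref{prop:swapcover} the result is a trip system, and it has the stated length and stop count.

Only the edges at $X_i$ have been removed from $X$, and there are at most $2r$ of them. Every new edge has an end at one of at most $r$ added stops, or takes the place of one of at most $2r$ edge ends lost by surviving stops. Thus at most $4r$ edges are new.
\end{proof}

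These exchanges do not touch the middle of an edge of $X$ between two stubs. Step 1 of the algorithm ensures that such portions are negligible.

\begin{proposition}\label{prop:sum}
$\sum_i\delta_i\le L_0-L(X)+O(\eps\Gamma)$ and $\sum_i\tau_i\le T_0-T(X)+O(\eps\Gamma)$.
\end{proposition}

\begin{proof}
At most $|Z|$ stops of $X$ lie outside $\bigcup_iX_i$, so the second bound follows from \eqref{eq:boundary}.

For the first, keep only the inner edges and stubs of $X$, over all pieces. Extend the stubs to anchors and join the anchors of $Z$ to $*$ as above. Give each stop of $X$ in a part of $Z$ its own trip. The multigraph is again connected with even degrees, so it yields a trip system on the stops of $X$. Step 1 therefore guarantees that
\[
L(X)\le(1+\eps)\Big(\sum_i\ell_i(X)+4\eps T(X)+6D|Z|\Big).
\]
Hence $\sum_i\ell_i(X)\ge L(X)-O(\eps\Gamma)$. The bound follows from this, $\sum_i\ell_i(Y)\le L_0$ and \eqref{eq:boundary}.
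\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}
The search halted at $X$. Since $(z+\delta)_+^2\le(z_++\delta)^2$ for all real $z,\delta$, Proposition \ref{prop:swap} gives
\[
-1<2\lambda\delta_i+2\mu\tau_i+\delta_i^2+\tau_i^2\qquad\text{for every }i.
\]
We sum over $i$ and apply Proposition \ref{prop:sum}. As $\lambda(L_0-L(X))=-\lambda^2$ and $\mu(T_0-T(X))=-\mu^2$, we obtain
\[
\lambda^2+\mu^2\le O(\eps\Gamma)(\lambda+\mu)+O(r^2D^2\Gamma/\eps).
\]
Take $m_0=r^2D^2/\eps^3$. The last term is then $O(\eps^2\Gamma^2)$, so $\lambda+\mu=O(\eps\Gamma)$. Since $\Gamma=8m+\lambda+\mu$ and $\eps$ is small, $\lambda+\mu=O(\eps m)$. Also $L_0\le L(Y)+1\le L(Y)+\eps m$. Hence $X$ matches $Y$. \qed

\section{Approximation for Sparse Demand}\label{sec:sparse}
We follow the spanner and contraction framework of \cite{klein08,klein06}, using its two ingredients in the following form.

\begin{theorem}[Subset Spanner \cite{cfkl}]\label{thm:spanner}
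Given a $K_h$-minor-free network and a vertex set $N$, one can find in polynomial time a subgraph that preserves all distances between vertices of $N$ within a factor $1+\eps$. Its length is at most a constant, depending on $h$ and $\eps$, times that of a shortest tree containing $N$.
\end{theorem}

\begin{theorem}[Contraction Decomposition \cite{dhk}]\label{thm:contract}
For fixed $h$ and $p\ge2$, the edges of a $K_h$-minor-free graph can be partitioned in polynomial time into $p$ classes such that contracting any one class leaves a graph of treewidth $O(p)$.
\end{theorem}

Put
\[
\Delta_1=3^{1+1/\eps},\qquad \rho=10\Delta_1/\eps.
\]
Let $M\ge1$ be an integer constant, and let $Q$ be a set of at most $m$ hubs that contains $o$ and $o'$. It is important that $\rho$ does not depend on $M$.

\begin{definition}[Sparse Instance]
The instance is sparse if, for every vertex $v$, the ball $B(v,\rho)$ contains at most $M$ hubs and its demands can be covered by at most $M$ candidates.
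\end{definition}

\begin{theorem}\label{thm:sparse}
For a sparse instance, one can list in polynomial time covering walks that visit all hubs, so that every covering walk that visits all hubs and has $L,T\le2m$ is matched by a listed one.
\end{theorem}

A spanner cannot be built on the stops, since they are unknown. Instead, we contract a neighborhood of the demands and build a spanner for the travel outside it. The stops, and the travel inside the neighborhood, become local variables of a dynamic program. The size of the neighborhood comes from the following observation, which we use again in Section \ref{sec:general}.

\begin{proposition}\label{prop:level}
Let $a,I>0$, and let $g\ge0$ satisfy $\int_0^\infty g(z)\,dz\le I$. Then $zg(z)\le\eps I$ on a subset of $[a,3^{1/\eps}a]$ of positive measure.
\end{proposition}

\begin{proof}
Otherwise the integral is at least $\eps I\ln(3^{1/\eps})>I$.
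\end{proof}

\subsection{Skeleton Construction}\label{subsec:skeleton}
Let $W$ be the covering walk to be matched. Discard all candidates that cover no demand. Choose a maximal set of demands at pairwise distance more than $2$, add the hubs, and call the resulting set $N$ the \emph{centers}. No candidate covers two of the chosen demands. Hence $|N|\le3m$, and every ball $B(v,\rho)$ contains at most $2M$ centers. Every demand is within $2$ of $N$, and every candidate is within $3$.

We first thin the stops of $W$. Put $K=M\Delta_1/\eps$. Suppose that $B(u,\Delta_1)$ contains more than $K$ stops for some center $u$. Cancel these stops, and cover the demands of $B(u,\Delta_1+1)$ by at most $M$ stops, each reached from the walk by a round trip of length $O(\Delta_1)$. This lowers the stop count by at least $K/2$, so it can be repeated at most $4m/K$ times. The total added length is $O(\eps m)$. We may thus assume that $W$ has length $O(m)$ and at most $K$ stops in each ball $B(u,\Delta_1)$, $u\in N$.

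Let $\phi=d(\cdot,N)$, and let $g(z)$ be the number of times that $W$ crosses the level $\phi=z$. Since $\phi$ has slope $\pm1$ along edges, $\int g=O(m)$. Call a number \emph{critical} if it is a power of $3$, the value of $\phi$ at a vertex, or the maximum of $\phi$ on an edge. Between consecutive critical numbers, $g$ is constant and $z$ varies by a factor of at most $3$. By Proposition \ref{prop:level}, some midpoint $\Delta\in[3,\Delta_1]$ of two consecutive critical numbers satisfies
\begin{equation}\label{eq:outings}
\Delta g(\Delta)=O(\eps m).
\end{equation}
The algorithm tries all such midpoints, and we analyze this one.

Subdivide the edges at level $\Delta$. This creates no $K_h$ minor, since $h\ge4$. Let $U=\{\phi\le\Delta\}$. Each edge now either lies in $U$ and has length at most $2\Delta$, or has its interior outside $U$. An \emph{outing} is a maximal portion of $W$ outside $U$. There are $g(\Delta)/2$ outings.

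A shortest-path forest rooted at $N$ partitions the vertices in $U$ into connected \emph{cells}, one for each center. Form $G'$ by contracting each cell to its center and adding $\Delta$ to the length of an edge for each end that it has in a cell. Delete loops, and keep only a shortest edge of each parallel class. Then $G'$ is $K_h$-minor-free, and each of its edges is at least as long as the distance in $G$ between its ends. An outing becomes a walk in $G'$ between centers and grows by at most $2\Delta$.

Let $J$ be the graph on $N$ formed by the edges of $G'$ that join two centers and have length at most $4\Delta$. Its total length is $O(\Delta m)$. For any walk inside $U$, the centers of the cells that it meets are connected in $J$. Since every center is within $1$ of $W$, the graph $J$ and the outings together connect $N$ in $G'$ with length $O(\Delta m)$.

The \emph{skeleton} $\Sigma$ is the union of $J$ and the spanner of Theorem \ref{thm:spanner} for $N$ in $G'$. Its length is at most $c_1m$ for a constant $c_1$. Apply Theorem \ref{thm:contract} to $\Sigma$, with $p$ to be chosen, and let $F$ be the shortest class. Its length $f$ satisfies
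\begin{equation}\label{eq:f}
f\le c_1m/p.
\end{equation}
A center, and its cell, is \emph{touched} if the center is an end of an edge of $F$. Each end at a center contributes $\Delta\ge1$ to the length of an edge, so at most $f$ centers are touched.

\subsection{Stop Selection and Path Generation}\label{subsec:plans}
For each touched center $u$, fix at most $M$ candidates within $\Delta+2$ of $u$ that cover the demands in $B(u,\Delta+1)$. Call those demands \emph{settled}.

For an untouched center $u$, consider the subgraph of $J$ induced by the untouched centers within distance $\rho/2$ of $u$. Let $\mathcal N(u)$ be the vertex set of its component containing $u$.

\begin{definition}[Plan]
A plan consists of a set $S_u$ of at most $K$ candidates in the cell of each untouched center $u$, and a multigraph, with the following properties.
\begin{enumerate}[(i)]
\item Each unsettled demand in the cell of $u$ is covered by $\bigcup_{v\in\mathcal N(u)}S_v$.
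\item The nodes of the multigraph are the selected stops and some vertices of $\Sigma/F$. Each edge is either an edge of $\Sigma/F$, or joins a node of $\{u\}\cup S_u$ to a node of $\{v\}\cup S_v$ with $v\in\mathcal N(u)$. An edge of the second kind has the distance in $G$ as its length.
\item The multigraph is a route between the images of $o$ and $o'$ in $\Sigma/F$. It contains the images of all hubs and all touched centers.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:exist}
Some plan has at most $T(W)$ stops and length at most $L(W)+O(\eps m)+c_2f$, where the constant $c_2$ does not depend on $p$.
\end{proposition}

\begin{proof}
Let $S_u$ be the set of stops of $W$ in the cell of an untouched center $u$. Consider an unsettled demand $x$, and a shortest path from $x$ to a stop of $W$ that covers it. This path lies in $U$. The centers of the cells that it meets are within $\Delta+1$ of $x$, so they are untouched. They are pairwise within $2\Delta+2\le\rho/2$ and are connected in $J$. This proves (i).

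To obtain the route, mark the two ends of $W$, one visit to each stop and each hub, and both ends of each outing. Inside $U$, also mark a vertex whenever the distance traveled since the last mark reaches $\Delta/\eps$. This adds $O(\eps m/\Delta)$ marks. A portion of $W$ inside $U$ between consecutive marks is a \emph{hop}. It has length at most $\Delta/\eps+2\Delta$, so the centers of the cells that it meets are pairwise within $\Delta/\eps+4\Delta\le\rho/2$.

Leave the marks of the selected stops in place, and move every other mark to the center of its cell. A move costs at most $2\Delta$, and hubs do not move. At most $Kf$ stops lie in touched cells. By \eqref{eq:outings}, the moves cost $O(\eps m)+2\Delta Kf$ in total.

Replace each outing by a shortest path in $\Sigma$ between its two centers. By the spanner property and \eqref{eq:outings}, this costs a further $O(\eps m)$. Replace each hop by a single edge. If the hop meets only untouched cells, this edge is allowed by (ii).

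Call the edges from the other hops \emph{bad}. Drop loops, and delete pairs of parallel bad edges until at most two remain between any two nodes. Both ends of a bad edge lie in cells whose centers are within $\rho/2$ of one touched center. These cells contain at most $2M(K+1)$ of the centers and selected stops, so $O(M^2K^2f)$ bad edges remain. Reroute each one from its first end to the center of that cell, then along a path in $J$ through the cells met by the hop, and then to its second end. The new path has length $O(M\Delta)$ and uses only edges of $\Sigma$ and edges allowed by (ii).

Each touched center that is not a hub is a demand, so it is within $1$ of a stop of $W$. The node representing that stop is on the route. Join the center to this node by a doubled path of the same kind, of length $O(M\Delta)$. Finally, contract $F$. The result satisfies (ii) and (iii), and we may take $c_2=O(M^3K^2\Delta_1)$.
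\end{proof}

\begin{proposition}\label{prop:lift}
A plan can be turned in polynomial time into a covering walk that visits all hubs, by adding at most $Mf$ stops and length $O(M\Delta_1f)$.
\end{proposition}

\begin{proof}
Undo the contraction. Consider a component of $F$ whose image is a node of the plan. That node had the correct parity, so an even number of vertices of the component have the wrong parity. As the component is connected, some subset of its edges has odd degree at exactly these vertices. Add the edges of this subset once and the other edges of the component twice. Doing so for all such components costs at most $2f$ and gives a route through all selected stops, hubs and touched centers. Add round trips from each touched center to its fixed candidates. These cover the settled demands, and (i) covers the rest.
\end{proof}

\begin{proposition}\label{prop:dp}
For constant $p$, a shortest plan with a given number of stops can be found in polynomial time, if one exists.
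\end{proposition}

\begin{proof}
Compute a tree decomposition of $\Sigma/F$ of width $O(p)$ \cite{bod}. For an untouched center $v$, let $\mathcal N^+(v)$ be the union of the sets $\mathcal N(u)$ that contain $v$. This set contains $v$, is connected in $\Sigma/F$, and lies within distance $\rho$ of $v$. Add $v$ to every bag that originally meets $\mathcal N^+(v)$. By connectedness, the result is again a tree decomposition. Each center lies in at most $2M$ of the sets $\mathcal N^+(v)$, so the bags have size $O(Mp)$. Every bag that originally contained $u$ now contains all of $\mathcal N(u)$.

Thus each condition in (i), and each possible edge in (ii), involves only the vertices of one bag and their sets $S_v$. We use the usual dynamic program for the TSP on a tree decomposition, rooted at a bag containing the image of $o$. A state records:
\begin{itemize}
\item the set $S_v$ for every untouched center $v$ in the bag;
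\item which bag vertices are nodes of the route;
\item the degree parities of these nodes and of the recorded stops, and their partition into components of the partial route;
\item the number of stops selected so far.
\end{itemize}
Each possible edge is considered at one bag and is used at most twice. A center leaves the bags together with its stops. A node may leave only if its parity is correct and its component still contains another node of the bag. Hubs and touched centers must be nodes. At the root, the nodes must have the correct parities and form one component. Each bag has $n^{O(KMp)}$ states up to a constant factor, so the running time is polynomial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}
Choose an integer constant $p\ge c_1(c_2+M\Delta_1)/\eps$. By \eqref{eq:f}, the errors in Propositions \ref{prop:exist} and \ref{prop:lift} are $O(\eps m)$. For every choice of $\Delta$ and every stop count, compute a shortest plan by Proposition \ref{prop:dp}, convert it by Proposition \ref{prop:lift}, and list the resulting walk. One of these walks matches $W$. \qed

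\section{Approximation for a General Network}\label{sec:general}
We now choose the hubs and divide the demands between the two algorithms.

\subsection{Hub Selection}\label{subsec:split}
\begin{proposition}\label{prop:combine}
There are a constant $m_1$ and a polynomial-time algorithm that, for $m\ge m_1$, lists covering walks so that every covering walk with $L,T\le m$ is matched by a listed one.
\end{proposition}

\begin{proof}
Put
\[
D_0=6\rho,\qquad D_1=3^{1/\eps}D_0,\qquad M=D_1/\eps.
\]
Let $m_1$ be the larger of $M$ and the constant $m_0$ of Theorem \ref{thm:dense} for $D=2D_1$. Let $W$ be the walk to be matched.

\emph{Hubs.} Call a demand $x$ \emph{dense} if the demands in $B(x,2\rho)$ cannot be covered by at most $M$ candidates. This can be tested by enumeration. Take a maximal set of dense demands at pairwise distance more than $6\rho$, and add $o$ and $o'$ to obtain $Q$. The walk $W$ has more than $M$ stops within $3\rho$ of each chosen demand, and these sets of stops are disjoint. Hence $|Q|\le m/M+2\le3m/M$.

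Join two hubs if their distance is at most $8D_1$, and let $\Phi$ be a spanning forest of the resulting graph. Its length is at most $8D_1|Q|=O(\eps m)$.

\emph{Division of the demands.} Let $\phi=d(\cdot,Q)$. Let $g(z)$ be the number of times that $W$ crosses the level $\phi=z$, plus the number of its stops $s$ with $|\phi(s)-z|\le1$. Then $\int g\le L(W)+2T(W)\le3m$. By Proposition \ref{prop:level}, there is $z\in[D_0,D_1]$ with
\begin{equation}\label{eq:split}
zg(z)\le3\eps m.
\end{equation}
We may take $z$ different from the values of $\phi$ at vertices and from its maxima on edges. Call a demand \emph{near} if $\phi(x)\le z$ and \emph{far} otherwise. There are at most $n+1$ such divisions with $z\in[D_0,D_1]$, and the algorithm tries all of them.

The near demands satisfy the assumption of Theorem \ref{thm:dense} with $D=2D_1$. The far demands and the hubs form a sparse instance. Indeed, every dense demand is near. If $B(v,\rho)$ contains a far demand $x$, then it lies in $B(x,2\rho)$, whose demands can be covered by at most $M$ candidates. Also, $B(v,\rho)$ contains at most three hubs.

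\emph{Division of the walk.} Cut $W$ at level $z$ into near and far portions. Let their total lengths and stop counts be $(L_1,T_1)$ and $(L_2,T_2)$, so that
\[
L_1+L_2=L(W),\qquad T_1+T_2=T(W).
\]
Extend each near portion to nearest hubs at its cut ends. Give each stop with $z<\phi\le z+1$ its own trip. After shortcutting, we have a trip system for the near demands. By \eqref{eq:split}, it matches $(L_1,T_1)$.

For the far demands, note that a near portion is connected and is covered by the balls $B(q,z)$, $q\in Q$. If two of these balls intersect, their hubs are within $2z$ of each other. Hence all hubs within $z$ of one near portion lie in one tree of $\Phi$. Extend the far portions to nearest hubs, and replace each near portion by the path in $\Phi$ between the corresponding hubs. The first near portion starts at the hub $o$ and the last ends at $o'$.

Delete pairs of parallel copies of edges of $\Phi$ until at most two remain, and add two copies of each unused edge of $\Phi$. Every hub is within $1$ of $W$, and hence of a near portion, so the result is a route through all hubs. Add a round trip from a nearest hub to each stop with $z-1<\phi\le z$. With the stops of the far portions, these cover the far demands. By \eqref{eq:split} and the bound on $\Phi$, this covering walk matches $(L_2,T_2)$.

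Both solutions have length and stop count at most $2m$, because $\eps$ is small. Theorems \ref{thm:dense} and \ref{thm:sparse} therefore produce lists that contain a reduced trip system matching $(L_1,T_1)$ and a walk through all hubs matching $(L_2,T_2)$.

\emph{Combination.} We combine every member of the first list with every member of the second. Attach each trip to the hubs nearest to its first and last stops. The union with the walk is connected, since the walk visits all hubs. Every stop of a trip is within $2D_1$ of a hub, and consecutive stops are within $4D_1$ of each other. So the hubs nearest to consecutive stops are within $8D_1$, and both ends of a trip lie in one tree of $\Phi$.

Each tree of $\Phi$ thus has an even number of hubs with the wrong parity. Adding a subset of its edges corrects them, at total cost $O(\eps m)$. The result is a route through stops that cover all demands. For the two solutions found above, it matches $W$.
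\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:ptas}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
If the ends are not prescribed, try all pairs $(o,o')$. The choice $o=S_1$, $o'=S_T$ preserves the length of a given path, and removing $o,o'$ from an output does not lengthen it.

List all covering paths with fewer than $m_1$ stops by enumeration. Now consider a covering path with $T\ge m_1$. Put $m=T$, and let $u$ be the least number of the form $2^ik$, $i\ge0$, with $u\ge L/T$. There are polynomially many possible pairs $(m,u)$, and we try them all. With $u$ as the unit of length, all radii are at most $1$ and $L,T\le m$. Proposition \ref{prop:combine} gives a covering path that, in the original units, satisfies
\[
L'\le L+O(\eps uT),\qquad T'\le T+O(\eps T).
\]
Since $uT\le kT+2L$, the theorem follows on dividing $\eps$ by a factor that depends on $h$.
\end{proof}

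\begin{proof}[Proof of Theorem \ref{thm:ptas}]
In cases (i) and (ii), an optimal path has $\alpha kT\le\Lambda(\alpha L+\beta T)$. Apply Theorem \ref{thm:main} with $\eps/(1+\Lambda)$ and take the cheapest listed path.

For (iii), apply Theorem \ref{thm:main} with $\eps^2/5$ to the enlarged radii, which are at most $2k$. Also list all feasible paths with a single stop. Given a covering path of the original instance, keep its first stop, and then keep each stop that is more than $\eps k$ from the last one kept. This subsequence is covering for the enlarged radii and is no longer than the path. Either it is a single stop, or it has at most $2L/(\eps k)$ stops. In the second case the additive term is at most $(\eps^2/5)(2k)\cdot2L/(\eps k)=4\eps L/5$, so $L'\le(1+\eps)L$.
\end{proof}

\subsection{Application to a General Grid}
In the model of \cite{zsc}, the region $\mathcal R$ is a finite union of integral unit squares and all of its points must be covered. Stops may lie anywhere in $\mathcal R$, and distance is the $l_1$ distance of the plane. We need no assumption on convexity, area or perimeter.

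\begin{proposition}\label{prop:grid}
For fixed rational $\alpha,\beta,k,\eps>0$, a $(1+\eps)$-approximation for the cost $\alpha L+\beta T$ on such a grid can be computed in time polynomial in the area of its bounding rectangle.
\end{proposition}

\begin{proof}
Choose $\eta\le\eps\beta/\alpha$ such that $1$ and $k$ are integer multiples of $\eta$. Use the coordinates $u=x+y$ and $v=x-y$. Let $\psi$ fix $\eta\mathbb Z$ and send each open interval between consecutive points of $\eta\mathbb Z$ to its midpoint. It is a pointwise limit of odd increasing homeomorphisms $\psi_j$ that commute with translation by $\eta$.

The map $(u,v)\mapsto(\psi_j(u),\psi_j(v))$ preserves every inequality $\pm u\pm v\le c$ with $c\in\mathbb Z$, so it maps $\mathcal R$ onto itself. It also preserves the coverage relation $\max(|u-u'|,|v-v'|)\le k$. It therefore maps a finite covering set of stops to another one. Since $\mathcal R$ and the coverage relation are closed, the same is true in the limit. Applying $\psi$ moves each stop by at most $\eta/2$ and raises the cost by at most $\alpha\eta T\le\eps\beta T$.

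We may thus restrict the stops to $u,v\in(\eta/2)\mathbb Z$. The lines on which $u$, $v$, $u+v$ or $u-v$ lies in $(\eta/2)\mathbb Z$ cut the plane into triangles. Both $\mathcal R$ and the coverage region of each allowed stop are unions of these triangles. Each triangle has an interior point with $x,y\in(\eta/16)\mathbb Z$, so it suffices to cover such points of $\mathcal R$. This is a CPP instance on the square lattice of mesh $\eta/16$ in the bounding rectangle. Apply Theorem \ref{thm:ptas}(i) and rescale $\eps$.
\end{proof}

\subsection{Limits of the Approximation Scheme}
The exponent of the running time must depend on $\eps$, and the excluded minor cannot be dropped.

\begin{proposition}\label{prop:hard}
Fix rational $\alpha,\beta,k>0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the CPP with cost $\alpha L+\beta T$ on planar networks has no approximation scheme whose running time is a computable function of $\eps$ times a fixed polynomial. Unless $\mathrm P=\mathrm{NP}$, it has no PTAS on general networks.
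\end{proposition}

\begin{proof}
Take a network and a radius $b>0$. Let $\tau$ be the least number of balls of radius $b$, centered at vertices, that cover all vertices. Scale the lengths so that $b<k$ and the total edge length is at most $\beta/(4\alpha)$. Attach a pendant edge of length $k-b$ to each vertex. Make the new vertices demands of radius $k$, and make the old vertices candidates. The optimal cost lies between $\beta\tau$ and $\beta(\tau+1/2)$, and planarity is preserved.

A $(1+1/(2j+2))$-approximation therefore decides whether $\tau\le j$. This question is W[1]-hard with parameter $j$ on planar networks \cite{fm}, which proves the first claim. On general networks, a PTAS would approximate the minimum dominating set within a constant factor, which is NP-hard \cite{rs}.
\end{proof}

\section{Conclusion and Discussion}
On every network excluding a fixed minor, the trade-off between path length and stop count can be approximated in polynomial time within a factor $1+\eps$ and an additional length of $\eps k$ per stop. For fixed $\alpha,\beta,k$ this gives a PTAS, and unless $\mathrm P=\mathrm{NP}$, the class of all graphs is the only minor-closed class without one. The demand may be scattered, stops may be forbidden at chosen vertices, and holes or barriers need no special treatment.

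The result has two limitations. First, the exponent of the running time is very large, so the algorithm is not a practical one. Second, we do not obtain a PTAS with exact radii when $\alpha k/\beta$ is unbounded and optimal stops are spaced much more closely than $k$. Our division of an instance relies on stops that serve the same demand being close on the scale of the cost per stop, and this fails in that regime. Removing the term $\eps kT$ from Theorem \ref{thm:main} would cover this case as well.

\footnotesize
\begin{thebibliography}{99}
\bibitem{ast} N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.}, 3, 1990.
\bibitem{bgk} Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. \emph{SIAM J. Comput.}, 45, 2016.
\bibitem{bdhm} M. Bateni, E. D. Demaine, M. Hajiaghayi, and D. Marx. A PTAS for planar group Steiner tree via spanner bootstrapping and prize collecting. In \emph{STOC}, 2016.
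\bibitem{bod} H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25, 1996.
\bibitem{bc} R. Browne and H.-C. Chang. Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219, 2026.
\bibitem{chp} T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete Comput. Geom.}, 48, 2012.
\bibitem{cfkl} V. Cohen-Addad, A. Filtser, P. N. Klein, and H. Le. On light spanners, low-treewidth embeddings and efficient traversing in minor-free graphs. In \emph{FOCS}, 2020.
\bibitem{ckm} V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{SIAM J. Comput.}, 48, 2019.
\bibitem{current81} J. R. Current. \emph{Multiobjective Design of Transportation Networks}. PhD thesis, Johns Hopkins University, 1981.
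\bibitem{current89} J. R. Current and D. A. Schilling. The covering salesman problem. \emph{Transportation Science}, 23, 1989.
\bibitem{dhk} E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Contraction decomposition in $H$-minor-free graphs and algorithmic applications. In \emph{STOC}, 2011.
\bibitem{fms} S. P. Fekete, J. S. B. Mitchell, and C. Schmidt. Minimum covering with travel cost. \emph{J. Comb. Optim.}, 24, 2012.
\bibitem{fm} A. E. Feldmann and D. Marx. The parameterized hardness of the $k$-center problem in transportation networks. \emph{Algorithmica}, 82, 2020.
\bibitem{fks} E. Fox-Epstein, P. N. Klein, and A. Schild. Embedding planar graphs into low-treewidth graphs with applications to efficient approximation schemes for metric problems. In \emph{SODA}, 2019.
\bibitem{fred} G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. \emph{SIAM J. Comput.}, 16, 1987.
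\bibitem{klein06} P. N. Klein. A subset spanner for planar graphs, with application to subset TSP. In \emph{STOC}, 2006.
\bibitem{klein08} P. N. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. \emph{SIAM J. Comput.}, 37, 2008.
\bibitem{le} H. Le. A PTAS for subset TSP in minor-free graphs. In \emph{SODA}, 2020.
\bibitem{mr} N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. \emph{Discrete Comput. Geom.}, 44, 2010.
\bibitem{plw} M. Pilipczuk, E. J. van Leeuwen, and A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. arXiv:1807.07626, 2018.
\bibitem{rs} R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In \emph{STOC}, 1997.
\bibitem{zcs} L. Zeng, S. Chopra, and K. Smilowitz. The covering path problem on a grid. arXiv:1709.07485, 2017.
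\bibitem{zsc} L. Zeng, K. Smilowitz, and S. Chopra. Generalizing the covering path problem on a grid. arXiv:1904.12258, 2019.
\end{thebibliography}

\end{document}
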